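# A short proof of Padberg's characterization of perfect zero–one matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Padberg characterized, by forbidden submatrices, the zero–one matrices whose set packing relaxation has no fractional vertex. We prove his theorem for all zero–one matrices by one averaging argument, applied to the slacks of the constraints that define a fractional vertex. The proof needs only the basic facts about vertices and faces of polyhedra, and no graph theory. The theorems of Lovász and of Chvátal and Fulkerson, on which the original proof rests, follow as corollaries.

## 1. Introduction

Let $A$ be an $m\times n$ zero–one matrix. The linear relaxation of the set packing problem for $A$ has the feasible region

$$P(A)=\{x\in\mathbf R^n:\ Ax\le e,\ x\ge 0\},$$

where $e$ denotes a vector of ones of the appropriate size. The matrix $A$ is *perfect* if every vertex of $P(A)$ is integral.

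There is an evident obstruction to perfection. Suppose that some $k$ columns of $A$ contain a nonsingular $k\times k$ matrix $M$ with all row and column sums equal to $\beta\ge2$, and that on these columns every other row either repeats a row of $M$ or has sum less than $\beta$. Giving these $k$ variables the value $1/\beta$ and the others the value $0$ produces a fractional vertex. Padberg [9, Theorem 3.16] proved that every imperfect zero–one matrix contains this obstruction.

His proof passes through graphs. It uses Lovász's theorems on perfect graphs [7, 8], the polyhedral theorem of Chvátal [1] and Fulkerson [3], and a criterion for recognizing clique-matrices. It then derives a matrix equation relating the cliques and stable sets of a minimally imperfect graph. Gasparian [4] found a very short proof of the graph-theoretic part, but the return from graphs to arbitrary matrices still requires the polyhedral theorem and the clique-matrix criterion. The closest work to this note is that of Sebő [11] and of Gasparyan, Preissmann and Sebő [5]. They give polyhedral proofs that treat the results of Lovász and Padberg together with Lehman's theorem [6] on set covering.

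Our proof uses two old devices. The first is to move one coordinate of a fractional vertex to its bound and write the resulting point as a convex combination of integral points. This is due to Lehman [6] and is used for packing in [5, 11]. The second is Dantzig's cut [2]: the nonbasic variables of a fractional vertex sum to at least one at every feasible integral point. Our contribution is to observe that averaging forces all the moved points to satisfy Dantzig's cut with equality, and that this determines the coefficients of the convex combinations. The regularity of $M$ can then be read off.

Section 2 collects the background. The proof is in Section 3, where Lemma 3.1 does the work and Theorem 3.4 is Padberg's theorem.

## 2. Perfect and minimally imperfect matrices

For a graph $G$, let $\alpha(G)$ and $\omega(G)$ be the largest sizes of a stable set and of a complete subgraph, and let $|G|$ be the number of nodes. The graph is *perfect* if every induced subgraph $H$ can be coloured with $\omega(H)$ colours. The *clique-matrix* of $G$ has as its rows the incidence vectors of the maximal complete subgraphs. The following two results are assumed in [9]. We do not use them, and will recover them in Corollary 3.6.

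**Theorem 2.1** (Lovász [8]). *A graph is perfect if and only if $\alpha(H)\,\omega(H)\ge|H|$ for each of its induced subgraphs $H$.*

**Theorem 2.2** (Chvátal [1], Fulkerson [3]). *A graph is perfect if and only if its clique-matrix is perfect.*

A *column submatrix* of $A$ consists of a nonempty set of columns of $A$, with all $m$ rows retained. We call $A$ *minimally imperfect* if it is imperfect and all its proper column submatrices are perfect. Such a matrix has $n\ge2$, since a single column is perfect. Repeated and dominated rows are allowed. We need three elementary properties.

**(P1)** *A zero–one matrix is imperfect if and only if it has an imperfect column submatrix, and then it has a minimally imperfect one.* Indeed, for a column submatrix $A'$, the polyhedron $P(A')$ can be identified with the face of $P(A)$ on which the other variables vanish. The vertices of a face are the vertices of $P(A)$ that lie in it.

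**(P2)** *If $A$ is minimally imperfect and $z$ is a fractional vertex of $P(A)$, then all components of $z$ are positive, and some $n$ rows of $A$ form a nonsingular matrix $M$ with $Mz=e$.* Indeed, the faces $x_j=0$ have no fractional vertices. So the $n$ independent constraints that define $z$ all come from $Ax\le e$. We call any such $M$ a *basis at $z$*.

**(P3)** *If $A$ is minimally imperfect, then every point of $P(A)$ with a zero component is a convex combination of zero–one points of $P(A)$.* Indeed, $A$ has no zero column by (P2), so $P(A)\subseteq[0,1]^n$. Each face $x_j=0$ is therefore the convex hull of its vertices, and these are integral.

## 3. The forbidden submatrices

We write $u^1,\dots,u^n$ for the unit vectors of $\mathbf R^n$.

**Lemma 3.1.** *Let $A$ be a minimally imperfect $m\times n$ zero–one matrix and let $z$ be a fractional vertex of $P(A)$. Then $z=(1/\beta)\,e$ for an integer $\beta\ge2$, and every basis at $z$ has all its column sums equal to $\beta$.*

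**Proof.** Let $M$ be any basis at $z$, with column sums $d_1,\dots,d_n$. The slack map

$$s(x)=e-Mx$$

is affine and one-to-one, and $s(z)=0$. If $x$ is a zero–one point of $P(A)$, then $s(x)$ is nonnegative and integral, and it is nonzero because $x\ne z$. Hence

$$e^{\mathrm T}s(x)\ge1,\quad\text{with equality exactly when $s(x)$ is a unit vector.}\tag{3.1}$$

For each $j$, the point $z-z_ju^j$ lies in $P(A)$ and has $j$th component zero. By (P3) it is a convex combination

$$z-z_ju^j=\sum_{x\in S_j}\lambda_{jx}\,x,\tag{3.2}$$

where $S_j$ is a set of zero–one points of $P(A)$ and all $\lambda_{jx}$ are positive. Applying $s$ gives

$$z_j\,Mu^j=\sum_{x\in S_j}\lambda_{jx}\,s(x).\tag{3.3}$$

Adding the components of (3.3) and using (3.1), we get $z_jd_j\ge1$ for every $j$. But

$$\sum_{j=1}^n z_jd_j=e^{\mathrm T}Mz=n.$$

Therefore $z_jd_j=1$ for every $j$, and equality holds in (3.1) for every $x\in S_j$.

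The vectors $s(x)$ in (3.3) are thus unit vectors, and they are distinct because $s$ is one-to-one. So each $\lambda_{jx}$ is a nonzero component of $z_jMu^j$. Since $Mu^j$ is a zero–one vector, $\lambda_{jx}=z_j$.

Now (3.2) shows that for $k\ne j$ the positive number $z_k$ is an integer multiple of $z_j$, so $z_k\ge z_j$. As $j$ and $k$ are arbitrary, all components of $z$ have a common value, say $1/\beta$. Then $d_j=1/z_j=\beta$ for every $j$. In particular $\beta$ is an integer, and $\beta\ge2$ because $z$ is fractional. ∎

**Theorem 3.2.** *Let $A$ be a minimally imperfect $m\times n$ zero–one matrix. Then $A$ has a nonsingular $n\times n$ submatrix $M$ whose row and column sums have a common value $\beta$, with $2\le\beta<n$. Every row of $A$ either equals a row of $M$ or has sum less than $\beta$.*

**Proof.** Take a fractional vertex $z=(1/\beta)\,e$ as in Lemma 3.1, and a basis $M$ at $z$. The column sums of $M$ equal $\beta$ by the lemma, and its row sums equal $\beta$ because $Mz=e$. We have $\beta<n$, since otherwise $M$ would consist of ones and be singular.

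Since $Az\le e$, every row of $A$ has sum at most $\beta$. Let $a$ be a row with sum $\beta$. Being nonzero, $a$ can replace some row $b$ of $M$ so that the matrix remains nonsingular. The new matrix is again a basis at $z$, so by Lemma 3.1 it has the same column sums as $M$. Hence $a=b$. ∎

**Definition 3.3** ([9, Definition 3.14]). An $m\times k$ zero–one matrix has *property $\pi_{\beta,k}$* if

(i) it has a nonsingular $k\times k$ submatrix $M$ with all row and column sums equal to $\beta$, and

(ii) each of its rows either equals a row of $M$ or has sum less than $\beta$.

**Theorem 3.4** (Padberg). *For every $m\times n$ zero–one matrix $A$, the following are equivalent:*

(i) *$A$ is perfect.*

(ii) *No $m\times k$ submatrix of $A$ has property $\pi_{\beta,k}$ with $\beta\ge2$ and $3\le k\le n$.*

**Proof.** Suppose that a column submatrix $A'$ has property $\pi_{\beta,k}$ with $\beta\ge2$. Then $(1/\beta)\,e$ lies in $P(A')$ and satisfies $k$ linearly independent constraints with equality. It is a fractional vertex of $P(A')$, so $A$ is imperfect by (P1).

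Conversely, if $A$ is imperfect, it has a minimally imperfect $m\times k$ submatrix. By Theorem 3.2, this submatrix has property $\pi_{\beta,k}$ with $2\le\beta<k\le n$. ∎

This completes the proof of the characterization. The two corollaries below show that the same argument also yields the main results from which it was originally derived. For the statements in the first, see Padberg [9, 10]. We write $E$ for the $n\times n$ matrix of ones and $I$ for the identity matrix.

**Corollary 3.5.** *Let $A$ be a minimally imperfect $m\times n$ zero–one matrix, let $M$ and $\beta$ be as in Theorem 3.2, and let $\alpha$ be the maximum of $e^{\mathrm T}x$ over the zero–one points of $P(A)$. Then:*

(i) *$(1/\beta)\,e$ is the only fractional vertex of $P(A)$;*

(ii) *$n=\alpha\beta+1$;*

(iii) *exactly $n$ zero–one points of $P(A)$ attain $\alpha$, and in a suitable order they are the columns of a matrix $X$ with $MX=E-I$.*

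**Proof.** By Lemma 3.1, every fractional vertex is a multiple of $e$. It is feasible and satisfies some row with equality, so the multiplier is the reciprocal of the largest row sum $\beta$. This proves (i).

Given $i$, choose $j$ with $M_{ij}=1$. The left side of (3.3) has a positive $i$th component, so $u^i$ is among the unit vectors on the right. Thus $s(x^i)=u^i$ for some zero–one point $x^i$ of $P(A)$. The matrix $X$ with columns $x^1,\dots,x^n$ satisfies $MX=E-I$. Finally, (3.1) reads $n-\beta\,e^{\mathrm T}x\ge1$, with equality exactly at $x^1,\dots,x^n$. This proves (ii) and (iii). ∎

**Corollary 3.6** (Theorems 2.1 and 2.2). *For a graph $G$ with clique-matrix $A$, the following are equivalent:*

(i) *$G$ is perfect.*

(ii) *$\alpha(H)\,\omega(H)\ge|H|$ for every induced subgraph $H$ of $G$.*

(iii) *$A$ is perfect.*

**Proof.** For a nonempty induced subgraph $H$, let $A_H$ be the corresponding column submatrix of $A$. Its largest row sum is $\omega(H)$, and the zero–one points of $P(A_H)$ are the incidence vectors of the stable sets of $H$.

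(i) implies (ii), because $H$ is covered by $\omega(H)$ stable sets.

(ii) implies (iii), because a minimally imperfect $A_H$ would give $|H|=\alpha(H)\,\omega(H)+1$ by Corollary 3.5.

The argument from (iii) to (i) is the standard one. By (P1), $A_H$ is perfect, so the point $(1/\omega(H))\,e$ of the polytope $P(A_H)$ is a convex combination of incidence vectors of stable sets. This point satisfies the constraint of every largest complete subgraph of $H$ with equality. Hence any stable set $S$ that occurs with positive weight meets all these subgraphs, and $\omega(H-S)<\omega(H)$. Give $S$ one colour, and colour $H-S$ by induction on the number of nodes. ∎

Condition (ii) is unchanged when $G$ is replaced by its complement, so the Perfect Graph Theorem [7] follows as well.

**Remark 3.7.** In [9], the constant column sums are obtained only after the relation $n=\alpha\beta+1$ and the matrix equation of Corollary 3.5(iii). The proof in [4] is also built on that equation. Here the order is reversed, and neither is needed for Theorem 3.4. The proof also needs no replication of nodes, antiblocking theory or linear programming duality.

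As I recall them, the polyhedral proofs in [5, 11] supplement the decomposition (3.2) with rank counts and with commutativity and divisibility lemmas for zero–one matrices; I have not rechecked this description against their full texts. No such steps occur above. Those papers also prove Lehman's theorem, which this note does not.

**Example 3.8.** Let $A$ be the edge–node incidence matrix of the cycle with nodes $1,\dots,5$. Then $z=\frac12e$, and for $j=1$ the decomposition (3.2) is

$$(0,\tfrac12,\tfrac12,\tfrac12,\tfrac12)=\tfrac12\,(0,1,0,1,0)+\tfrac12\,(0,0,1,0,1).$$

The first stable set misses only the edge $\{5,1\}$ and the second only the edge $\{1,2\}$. These are the two edges at node $1$, as (3.3) requires.

**Example 3.9.** Let $A=E-I$ with $n\ge3$. It has the fractional vertex $z=e/(n-1)$. Every proper column submatrix has a row of ones and is therefore perfect. Here $S_j=\{u^i:i\ne j\}$, $\alpha=1$ and $X=I$. This matrix is not a clique-matrix, and for that reason it needs a separate argument in [9, Remark 3.15]. Lemma 3.1 covers it with no case distinction.
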